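# Why Do Losing Heads Stay Small? A Short Proof of Feature Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

Removing an attention head can make a trained model better at a task. Nguyen, Bair, and Kolter (2026) explain how this can happen in a diagonal softmax attention model: gradient descent from small random initialization stores each feature in one head, while the other heads remain at the initialization scale. Their proof follows the signs and relative sizes of the winning head's weights throughout training. We ask *whether this bookkeeping is necessary*, and show that it is not. The total coefficient $w$ of a feature satisfies an elementary inequality $\|\nabla w\|\gtrsim |w|^{3/4}$, with no sign or balance condition on the weights. Integrating $|w|^{-3/4}$ bounds the length of the training trajectory, and integrating $w^{-3/2}$ shows that training ends before a second head can grow. This gives a short, self-contained proof of their localization theorem and of its consequence for head ablation, both at full strength.

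## 1 Introduction

The heads of a Transformer contribute unequally to its predictions, and many can be pruned at little cost (Michel et al., 2019). Nguyen et al. (2026) report that deleting a few heads can even raise accuracy on a given task, an effect they call *Capability Enhancement Localization*. To explain it, they train a three-head attention model on two conflicting tasks. Their main theorem says that gradient descent (GD) with a fixed step size reaches a global optimum at which each feature is carried by a single head.

Their proof treats training as a race. Near the origin, each head follows an ODE that blows up in finite time, and the head with the earliest blow-up wins. The hard part begins when the winner leaves the origin and the ODE no longer describes it. Nguyen et al. show that its four weights align in sign, become nearly equal in magnitude, and enter an invariant region defined by six inequalities. Preserving this region requires control of the losing heads, while controlling the losing heads requires the region. The two are therefore handled in a joint induction.

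This paper starts from a different question: *can the late phase be controlled through the sum of the heads alone?* It can, and the resulting estimate is proved before any winner has been identified.

**Contribution.**

1. We prove a gradient inequality for the total coefficient of a feature (Lemma 1). Two one-variable integrals then bound the length of the GD trajectory and the remaining training time (Lemma 2).
2. We deduce the full localization theorem (Theorem 1). The invariant region, the argument that the winner enters it, the growth estimate for its smallest weight, and the joint induction all disappear. We also solve the limiting ODE without splitting into sign cases (Lemma 3).
3. For completeness, we derive the ablation theorem (Theorem 2). No result of Nguyen et al. is assumed anywhere.

## 2 Related Work

**The original proof.** The model and both theorems are due to Nguyen et al. (2026), whose proof is the only earlier one we know. We keep their outer strategy: measure time by a residual-weighted clock, compare GD with a four-factor ODE, and show that the clock stops before the second blow-up. We also reuse, with proofs, their scaling argument against ties, their one-step estimate against overshooting, their two-phase treatment of the checkpoint, and their passage from localization to ablation. Our change is in how the trajectory and the clock are bounded, which is the main difficulty of the theorem.

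**Competition under small initialization.** Boix-Adserà et al. (2023) study incremental learning in attention with diagonal weights, and Shi et al. (2022) show that features concentrate in single pathways of deep linear networks. Kumar and Haupt (2025) give conditions under which sparsity in homogeneous networks survives the escape from the origin. Yarotsky et al. (2026) use the blow-up times of the same product ODE to describe the learning of diagonal tensors. These results concern gradient flow, whereas Theorem 1 concerns a fixed step size and a non-homogeneous model. Our solution of the ODE rests on the familiar conservation of differences of squared weights (Saxe et al., 2014). The special role of the smallest weight appears in Labarrière et al. (2024) and in the original proof.

**Gradient inequalities.** Bounding the length of a trajectory by a gradient inequality is the method of Łojasiewicz (1984), carried over to discrete descent by Absil et al. (2005). For a product of scalars, such an inequality is an instance of AM–GM, and related bounds are used for deep linear networks (e.g., Nar and Sastry, 2018). Here we apply the method to the model's coefficient instead of the loss, with an explicit inequality that remains valid when the softmax saturates.

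## 3 A Short Route to Localization and Beneficial Ablation

This section sets up the model of Nguyen et al. (2026) and states the results. Complete proofs are in Appendix A.

### 3.1 Tasks, Model, and Training

**Tasks.** Fix $a,b,c>0$, and let $U,V,W$ be independent uniform signs. Task $A$ has input $X=(U,V,0)$ and label $Y=bV$. Task $B$ has input $X=(U,0,W)$ and label $Y=aU+cW$.

**Model.** Each head $h\in\{1,2,3\}$ has diagonal $3\times3$ matrices $Q_h,K_h,V_h,O_h$. Their entries in position $j\in\{0,1,2\}$ form the vector $\theta_{hj}=(q_{hj},k_{hj},v_{hj},o_{hj})$. Given $x\in\{-1,0,1\}^3$, the query $\sqrt3\,x_je_j$ attends to the two memory tokens $\pm e_j$. Head $h$ outputs
$$
f_h(x)=\mathbf 1^\top O_h\sum_{j=0}^2\sum_{\sigma=\pm1}A_{hj\sigma}(x)\,V_h(\sigma e_j),
$$
where $(A_{hj\sigma})_{\sigma=\pm1}$ is the softmax of the logits $\langle Q_h\sqrt3\,x_je_j,\,K_h\sigma e_j\rangle/\sqrt3$. The predictor is $f=f_1+f_2+f_3$, and ablating head $h$ leaves $f_{-h}=f-f_h$.

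**Training.** Let $R_A,R_B$ be the population squared risks, and let $\mathcal L=(R_A+R_B)/4$. We run
$$
\theta^{n+1}=\theta^n-\eta\nabla\mathcal L(\theta^n),\qquad \theta^0_{hj}=\alpha G_{hj},\qquad G_{hj}\overset{\text{i.i.d.}}{\sim}N(0,I_4).
$$
Superscripts $n$ and $m$ denote iterations. Constants in $O_G(\cdot)$ may depend on $G,a,b,c$, but not on $\alpha$ or $n$.

### 3.2 The Objective Separates Across Features

**Proposition 1 (Reduction to feature coefficients).** *Put $c_{hj}=o_{hj}v_{hj}\tanh(q_{hj}k_{hj})$ and $w_j=\sum_hc_{hj}$. Then $f_h(x)=\sum_jc_{hj}x_j$, and a linear predictor with coefficients $w$ has risks*
$$
R_A=w_0^2+(w_1-b)^2,\qquad R_B=(w_0-a)^2+(w_2-c)^2 .
$$
*With $\beta=(a/2,b,c)$ and $p=(1,\frac12,\frac12)$, it follows that*
$$
\mathcal L=\frac12\sum_{j=0}^2p_j(w_j-\beta_j)^2+\frac{a^2}{8}.
$$

The three features therefore train independently. The objective fixes each sum $w_j$, and the dynamics decide how it is shared among the heads.

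### 3.3 Each Feature Ends Up in One Head

**Theorem 1 (Feature localization; Nguyen et al., 2026).** *There is $\eta_\star=\eta_\star(a,b,c)>0$ with the following property. Fix $0<\eta<\eta_\star$. For almost every $G$, the statements below hold once $\alpha>0$ is small enough.*

1. ***Convergence.*** *The iterates are bounded and have a finite limit, at which $w^\infty=\beta$. The residuals $r_j^n=\beta_j-w_j^n$ are positive and non-increasing in $n$.*
2. ***Localization.*** *There are labels $h_j=h_j(G)$, independent and uniform on $\{1,2,3\}$, and $K_G<\infty$ not depending on $\alpha$, for which*
$$
\sup_{n\ge0}\|\theta^n_{hj}\|_\infty\le K_G\alpha,\qquad \sup_{n\ge0}|c^n_{hj}|\le K_G\alpha^4\qquad(h\ne h_j).
$$
*In particular, $c^\infty_{h_jj}=\beta_j+O_G(\alpha^4)$.*
3. ***Finite checkpoint.*** *Let $N_\alpha=\lceil\log(1/\alpha)/(\eta\alpha^2)\rceil$. Given $M>0$, we have $\sup_{n\ge N_\alpha}\max_jr^n_j\le\alpha^M$ for all small enough $\alpha$.*

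*Proof sketch.* For one feature, GD is gradient ascent on $w$ with steps $s_n=\eta pr^n$. Raising $w$ by $dw$ takes distance about $dw/\|\nabla w\|$ and total step size about $dw/\|\nabla w\|^2$. Since $\|\nabla w\|\gtrsim|w|^{3/4}$, the total distance is bounded and $\sum_{n\ge m}s_n\lesssim(w^m)^{-1/2}$ whenever $w^m>0$.

On the clock $\alpha^2\sum_ns_n$, the rescaled heads $\theta_h/\alpha$ follow an ODE. Shortly before its first blow-up, $w/\alpha^4$ is as large as we please, so the remaining clock is as small as we please. The other two heads never reach their own blow-up times. Appendix A.2 gives the details. ∎

### 3.4 Removing One Head Helps One Task

**Theorem 2 (Beneficial ablation; Nguyen et al., 2026).** *In the setting of Theorem 1, put $t=a/2$. The event $E=\{h_0\notin\{h_1,h_2\}\}$ has probability $4/9$. For almost every $G\in E$ and all small enough $\alpha$, uniformly in $n\ge N_\alpha$,*
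$$
\begin{aligned}
R_A(f^n)-R_A(f^n_{-h_0})&=t^2+O_G(\alpha^4)>0,\\
R_B(f^n_{-h_0})-R_B(f^n)&=3t^2+O_G(\alpha^4)>0.
\end{aligned}
$$
*Moreover,*
$$
\liminf_{\alpha\to0^+}\Pr\Big(\exists h:\ R_A(f^{N_\alpha})-R_A(f^{N_\alpha}_{-h})\ge\tfrac{t^2}{2},\ \ R_B(f^{N_\alpha}_{-h})-R_B(f^{N_\alpha})\ge\tfrac{3t^2}{2}\Big)\ge\frac49 .
$$

The first "$\ge$" in the last display is missing from the original statement, and we have restored it.

## 4 Discussion and Limitations

**Source of the simplification.** In the original proof, boundedness and the clock estimate are consequences of the winner's balanced shape. Here they come from Lemma 2, a deterministic statement about any starting point in the unit ball with $|w^0|<\beta$. The comparison with the ODE can then take the positivity and size of the steps as given. Once the winner leaves the initialization scale, we never examine its individual weights.

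**Scope.** The hypotheses and conclusions are those of the original theorems, so the results concern only this simplified model. We have not optimized $\eta_\star$, and our value may be smaller than the one chosen in the original proof. As in that proof, the threshold on $\alpha$ depends on the draw $G$.

## 5 Conclusion and Future Work

Feature localization in this model follows from one gradient inequality, one scalar ODE, and the convergence of Euler's method. Since the late phase uses the architecture only through smoothness and the gradient inequality, it would be interesting to know whether a similar inequality holds for attention with non-diagonal weights.

**AI use statement.** This paper, including its proofs, was written by an AI model. The proofs have not been checked by a proof assistant.

## References

- P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.
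- E. Boix-Adserà, E. Littwin, E. Abbe, S. Bengio, and J. Susskind. Transformers learn through gradual rank increase. *NeurIPS*, 2023. arXiv:2306.07042.
- A. Kumar and J. Haupt. Towards understanding gradient flow dynamics of homogeneous neural networks beyond the origin. *JMLR*, 26, 2025. arXiv:2502.15952.
- H. Labarrière, C. Molinari, L. Rosasco, C. Vega, and S. Villa. Optimization insights into deep diagonal linear networks. arXiv:2412.16765, 2024.
- S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Università di Bologna, 115–117, 1984.
- P. Michel, O. Levy, and G. Neubig. Are sixteen heads really better than one? *NeurIPS*, 2019.
- K. Nar and S. S. Sastry. Step size matters in deep learning. *NeurIPS*, 2018. arXiv:1805.08890.
- A. T. Nguyen, A. Bair, and Z. Kolter. Can capability enhancement be localized? arXiv:2610.21294, 2026.
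- A. M. Saxe, J. L. McClelland, and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*, 2014. arXiv:1312.6120.
- J. Shi, E. Shea-Brown, and M. A. Buice. Learning dynamics of deep linear networks with multiple pathways. *NeurIPS*, 2022.
- D. Yarotsky, E. Golikov, and Y. Gusev. Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484, 2026.

## A Supporting Results and Proofs for Section 3

### A.1 Proof for Section 3.2

**Proof of Proposition 1.** The logits are $\sigma x_jq_{hj}k_{hj}$. Since $x_j\in\{-1,0,1\}$,
$$
\sum_{\sigma=\pm1}\sigma A_{hj\sigma}(x)=\tanh(x_jq_{hj}k_{hj})=x_j\tanh(q_{hj}k_{hj}).
$$
This gives the formula for $f_h$. The risks follow from the orthonormality of $U,V,W$, and completing the square in $w_0$ gives $\mathcal L$. ∎

### A.2 Supporting Results and Proof for Section 3.3

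Fix a feature and drop its index, so that $\beta>0$ and $0<p\le1$ are scalars. Write $\theta=(\theta_1,\theta_2,\theta_3)\in\mathbb R^{12}$ and
$$
\phi(q,k,v,o)=ov\tanh(qk),\qquad w(\theta)=\sum_{h=1}^3\phi(\theta_h).
$$
By Proposition 1, GD takes the form
$$
\theta^{n+1}=\theta^n+s_n\nabla w(\theta^n),\qquad s_n=\eta pr^n,\qquad r^n=\beta-w^n. \tag{1}
$$
Unmarked norms are Euclidean. We set $\gamma=\frac14(1+\beta)^{-1/4}$.

**Lemma 1 (Gradient inequality).** *If $|w(\theta)|\le\beta$, then $\|\nabla w(\theta)\|\ge2\gamma|w(\theta)|^{3/4}$.*

*Proof.* For one head, let $x=|\tanh(qk)|$ and $y=|ov|$, so that $|\phi|=xy$. Since $q^2+k^2\ge2|qk|\ge2x$ and $v^2+o^2\ge2y$,
$$
\|\nabla\phi\|^2=(q^2+k^2)\,y^2(1-x^2)^2+(v^2+o^2)\,x^2\ \ge\ 2|\phi|\,\big(y(1-x^2)^2+x\big).
$$
If $x\ge\frac12$, the right side is at least $|\phi|$. If $x<\frac12$, AM–GM shows that it is at least $4(1-x^2)|\phi|^{3/2}\ge3|\phi|^{3/2}$. Some head has $|\phi|\ge|w|/3$, and hence
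$$
\|\nabla w\|^2\ge\min\Big\{\frac{|w|}{3},\frac{|w|^{3/2}}{\sqrt3}\Big\}\ge\frac{|w|^{3/2}}{4\sqrt{1+\beta}}=4\gamma^2|w|^{3/2}.\qquad∎
$$

The next lemma turns this inequality into control of the entire run.

**Lemma 2 (Length and duration of training).** *There is $\eta_\beta>0$, depending only on $\beta$, such that the following holds whenever $0<\eta<\eta_\beta$, $\|\theta^0\|\le1$, and $|w^0|<\beta$. The iterates converge, $0<s_n\le1$ for all $n$, and*
$$
0<r^{n+1}\le\big(1-\tfrac12\eta p\gamma^2|w^n|^{3/2}\big)\,r^n. \tag{2}
$$
*Furthermore, if $w^m>0$, then*
$$
\sum_{n\ge m}s_n\le\frac{4}{\gamma^2\sqrt{w^m}}. \tag{3}
$$

*Proof.* Let
$$
R=1+\frac2\gamma\int_{-\beta}^{\beta}|x|^{-3/4}\,dx<\infty .
$$
Let $L\ge1$ bound both $\|\nabla w\|^2$ and $\|\nabla^2w\|_{\rm op}$ on the ball $\|\theta\|\le R+1$, and put $\eta_\beta=1/(4L(1+\beta))$.

**Step 1: One update.** Suppose that $\|\theta^n\|\le R$ and $|w^n|<\beta$, and let $d=\|\nabla w(\theta^n)\|$. Since $0<r^n<2\beta$, we have $0<s_nL\le\frac12$. The segment from $\theta^n$ to $\theta^{n+1}$ has length $s_nd\le\frac12$, so it lies in the ball. Along it, $\nabla w$ differs from $\nabla w(\theta^n)$ by at most $Ls_nd\le d/2$. Therefore
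$$
\tfrac12s_nd^2\ \le\ w^{n+1}-w^n\ \le\ \tfrac32s_nd^2\ \le\ \tfrac32\eta Lr^n\ <\ r^n, \tag{4}
$$
and so $w^n\le w^{n+1}<\beta$.

Every $x\in[w^n,w^{n+1}]$ is the value of $w$ at some point of the segment, and $\|\nabla w\|\le2d$ at that point. Lemma 1 thus gives
$$
d\ge\gamma|x|^{3/4}\qquad\text{for all }x\in[w^n,w^{n+1}].
$$
Taking $x=w^n$ and using (4) proves (2). Using the whole interval and the first inequality of (4), we get
$$
\|\theta^{n+1}-\theta^n\|=s_nd\le\frac2\gamma\int_{w^n}^{w^{n+1}}|x|^{-3/4}\,dx, \tag{5}
$$
which is trivial if $d=0$. If $w^n>0$, then $d>0$, and in the same way
$$
s_n\le\frac{2(w^{n+1}-w^n)}{d^2}\le\frac{2}{\gamma^2}\int_{w^n}^{w^{n+1}}x^{-3/2}\,dx. \tag{6}
$$

**Step 2: Summation.** The assumptions of Step 1 hold at time $0$. If they hold at times $0,\dots,n$, then $-\beta<w^0\le\dots\le w^{n+1}<\beta$. Summing (5) shows that the path up to $\theta^{n+1}$ has length at most $R-1$, so they also hold at time $n+1$. Hence Step 1 applies at all times, the whole path has finite length, and the iterates converge. Summing (6) over $n\ge m$ gives (3). ∎

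We now turn to the early phase. Let $P(u)=u_1u_2u_3u_4$. The expansions $\tanh x=x+O(x^3)$ and $\tanh'x=1+O(x^2)$ give, uniformly for $u$ in bounded subsets of $\mathbb R^4$,
$$
\alpha^{-4}\phi(\alpha u)=P(u)+O(\alpha^4),\qquad \alpha^{-3}(\nabla\phi)(\alpha u)=\nabla P(u)+O(\alpha^4). \tag{7}
$$

**Lemma 3 (Escape times).** *For almost every $g\in\mathbb R^4$, the solution of $\dot u=\nabla P(u)$ with $u(0)=g$ exists up to a finite time $T(g)>0$, and $P(u)\to+\infty$ as this time is approached. If $g$ is standard Gaussian, then the law of $T(g)$ has no atoms.*

*Proof.* Almost every $g$ has a unique coordinate of smallest magnitude. By symmetry, let it be $g_1$. Put $\sigma=\operatorname{sgn}(g_2g_3g_4)$ and
$$
\rho_i(z)=\sqrt{z^2+g_i^2-g_1^2}\quad(i=2,3,4),\qquad \rho=\rho_2\rho_3\rho_4 .
$$
The function $\rho$ is smooth and positive, with $\rho(z)\ge|z|^3$. So the solution of $\dot z=\rho(z)$, $z(0)=\sigma g_1$, increases to $+\infty$ at the finite time
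$$
T(g)=\int_{\sigma g_1}^\infty\frac{dz}{\rho(z)} .
$$
Set $u_1=\sigma z$ and $u_i=\operatorname{sgn}(g_i)\rho_i(z)$ for $i\ge2$. Then $u(0)=g$ and $P(u)=z\rho(z)\to+\infty$. This curve solves the ODE: we have $\dot u_1=\sigma\rho(z)=u_2u_3u_4$, while for $i\ge2$ we have $u_i\ne0$ and $u_i\dot u_i=z\dot z=P(u)$.

The integral formula shows that $T$ is measurable and that $T(\lambda g)=\lambda^{-2}T(g)$ for $\lambda>0$. A level set of $T$ therefore meets each ray from the origin at most once, so it has Lebesgue measure zero. ∎

From now on, fix $0<\eta<\eta_\beta$ and a draw $G=(G_1,G_2,G_3)$ to whose components Lemma 3 applies. Let $u^{(h)}$ be the solution starting at $G_h$. For small $\alpha$, the point $\theta^0=\alpha G$ satisfies the hypotheses of Lemma 2. The *clock*
$$
\zeta_n=\alpha^2\sum_{k<n}s_k
$$
then has increments $\delta_n=\alpha^2s_n\in(0,\alpha^2]$. The last lemma is the usual error bound for Euler's method.

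**Lemma 4 (Euler approximation).** *Fix a head $h$ and $0\le S<T(G_h)$. As $\alpha\to0$, we have $\theta_h^n/\alpha=u^{(h)}(\zeta_n)+O(\alpha^2)$, uniformly over all $n$ with $\zeta_n\le S$.*

*Proof.* Write $u=u^{(h)}$, $y_n=\theta^n_h/\alpha$, and $\varepsilon_n=\|y_n-u(\zeta_n)\|$. Fix a ball containing all points within distance $1$ of $u([0,S])$. If $\varepsilon_n\le1$ and $\zeta_{n+1}\le S$, then (1), (7), and Taylor's formula give
$$
\begin{aligned}
y_{n+1}&=y_n+\delta_n\nabla P(y_n)+O(\delta_n\alpha^4),\\
u(\zeta_{n+1})&=u(\zeta_n)+\delta_n\nabla P(u(\zeta_n))+O(\delta_n^2).
\end{aligned}
$$
Since $\nabla P$ is Lipschitz on the ball and $\delta_n\le\alpha^2$, subtraction yields
$$
\varepsilon_{n+1}+\alpha^2\le(1+C\delta_n)(\varepsilon_n+\alpha^2),
$$
with $C$ independent of $n$ and $\alpha$. Take $\alpha$ so small that $\alpha^2e^{CS}\le1$. Starting from $\varepsilon_0=0$, induction gives $\varepsilon_n+\alpha^2\le\alpha^2e^{C\zeta_n}\le1$ whenever $\zeta_n\le S$. ∎

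**Proof of Theorem 1.** Take $\eta_\star=\min_j\eta_{\beta_j}$ and $h_j=\arg\min_hT(G_{hj})$. By Lemma 3, the nine times $T(G_{hj})$ are i.i.d. and atomless. The labels are thus almost surely well defined, independent, and uniform. It remains to treat one feature, since we can then take the largest constant and the smallest threshold on $\alpha$ among the three.

Let $h_\star$ be the label of this feature, put $T_\star=T(G_{h_\star})$, and fix $S_+$ with
$$
T_\star<S_+<\min_{h\ne h_\star}T(G_h).
$$

**Step 1: The clock never passes $S_+$.** Let $\Pi(\zeta)=\sum_hP(u^{(h)}(\zeta))$. As $\zeta\uparrow T_\star$, one term tends to $+\infty$ and the other two stay bounded. We can therefore fix $S\in(0,T_\star)$ such that
$$
\Pi(S)>0,\qquad \frac{8}{\gamma^2\sqrt{\Pi(S)}}\le S_+-T_\star .
$$
If the clock never passes $S$, there is nothing to prove. Otherwise, let $m$ be the last index with $\zeta_m\le S$, so that $S-\zeta_m\le\alpha^2$. Lemma 4 gives $\theta^m_h/\alpha=u^{(h)}(S)+O_G(\alpha^2)$ for all three heads. By (7), for small $\alpha$,
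$$
w^m=\alpha^4\big(\Pi(S)+O_G(\alpha^2)\big)\ge\tfrac14\alpha^4\,\Pi(S).
$$
Now (3) bounds all of the remaining clock:
$$
\sup_n\zeta_n\le S+\frac{4\alpha^2}{\gamma^2\sqrt{w^m}}\le S+\frac{8}{\gamma^2\sqrt{\Pi(S)}}\le S_+ .
$$

**Step 2: Convergence.** By Lemma 2, the iterates converge and the residuals are positive and non-increasing. Step 1 says that
$$
\sum_{n\ge0}r^n\le\frac{S_+}{\eta p\alpha^2}. \tag{8}
$$
Hence $r^n\to0$, that is, $w^\infty=\beta$.

**Step 3: Localization.** Let $h\ne h_\star$. Lemma 4 applies to this head on $[0,S_+]$, and by Step 1 this interval covers *every* iteration. So $\|\theta^n_h\|\le K\alpha$ for all $n$ and all small $\alpha$, where
$$
K=1+\max_{h\ne h_\star}\ \max_{0\le\zeta\le S_+}\|u^{(h)}(\zeta)\|.
$$
Since $|\phi|\le|qkvo|$, we also have $|\phi(\theta^n_h)|\le K^4\alpha^4$. Both claimed bounds hold with $K_G=K^4$. Subtracting the two losing coefficients from $w^\infty=\beta$ gives $\phi(\theta^\infty_{h_\star})=\beta+O_G(\alpha^4)$.

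**Step 4: Finite checkpoint.** For $n\ge\lfloor N_\alpha/2\rfloor$ and small $\alpha$, monotonicity of the residuals and (8) give
$$
r^n\le\frac{S_+}{\eta p\alpha^2(n+1)}\le\frac{2S_+}{p\log(1/\alpha)}\le\frac\beta2 .
$$
For these $n$ we have $w^n\ge\beta/2$, so (2) yields $r^{n+1}\le e^{-\eta\mu}r^n$ with $\mu=\frac12p\gamma^2(\beta/2)^{3/2}$. At least $N_\alpha/2$ such steps occur by time $N_\alpha$. Consequently,
$$
\sup_{n\ge N_\alpha}r^n\le\beta e^{-\eta\mu N_\alpha/2}\le\beta\,\alpha^{\mu/(2\alpha^2)},
$$
which is at most $\alpha^M$ once $\alpha$ is small enough. ∎

### A.3 Proof for Section 3.4

**Proof of Theorem 2.** The labels are independent and uniform, so $\Pr(E)=(2/3)^2=4/9$. On $E$, head $h_0$ wins feature $0$ and loses features $1$ and $2$. Theorem 1 with $M=4$ shows that, uniformly in $n\ge N_\alpha$, the coefficient vectors of $f^n$ and $f^n_{-h_0}$ are respectively
$$
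(t,b,c)+O_G(\alpha^4)\qquad\text{and}\qquad(0,b,c)+O_G(\alpha^4).
$$
By Proposition 1, the pair $(R_A,R_B)$ equals $(t^2,t^2)$ at $(t,b,c)$ and $(0,4t^2)$ at $(0,b,c)$. The risks are polynomials in the coefficients, so both estimates follow.

In particular, almost every $G\in E$ belongs to the event in the theorem's last display for all small enough $\alpha$. Fatou's lemma, applied along any sequence $\alpha\to0^+$, bounds the lower limit of its probability from below by $\Pr(E)=4/9$. ∎
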